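# A Cube-Root Law for Mobile-Promotion Platforms: The Fluid Gap and the Cost of Re-Solving

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mobile-promotion platform bids for randomly arriving impressions to fulfill campaigns, each with a time window, a target, and a penalty for shortfall. Even with known win curves, its optimal policy solves a high-dimensional dynamic program. A deterministic *fluid* relaxation is therefore used both as a benchmark and, through re-solving, as a policy. We ask how the accuracy of this substitution depends on the calendar of campaigns.

Consider $T$ periods and $m$ campaigns, of which at most $\tau$ have pairwise disjoint windows. When the fluid bids are interior, we determine the worst-case gap between the optimal and fluid costs, up to constants, in all three parameters. The gap rises from order $\log T$ for one campaign and saturates at order $\tau^{2/3}T^{1/3}$. A policy that bids from a one-dimensional state attains this bound, even with unequal penalties. For nested windows with a smooth fluid profile, we obtain the exact constant in front of $T^{1/3}$; it involves the first zero of the Airy function.

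Finally, when deadlines are dense, solving the fluid problem $K$ times at equal intervals loses $\Theta(\min\{\sqrt{KT},T^{2/3}\})$. Frequent re-solving, which is within a constant of optimal for one campaign, is then polynomially worse than never re-solving.

**Keywords:** *online advertising, fluid approximation, re-solving, stochastic dynamic programming*

## 1 Introduction

A mobile-promotion platform promises advertisers a number of impressions within a time window and buys those impressions at an ad exchange. Feng, Dawande, Janakiraman, and Qi (2023) study how such a platform should learn its *win curves*, which give the probability of winning at each bid. They measure regret against the *clairvoyant problem*, in which the curves are known. That problem is our subject.

**The Two Benchmarks:** The clairvoyant dynamic program (DP) records the unmet target of every campaign. In their computations, Feng et al. replace it with a convex fluid problem in two places. The fluid value stands in for the optimal cost, and the fluid problem is solved afresh in every exploitation phase to produce bids. Their Section 5.4 estimates both errors numerically, on instances with at most two campaigns per season.

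**The Question:** How do these two errors behave when many campaigns overlap? With one campaign, the problem is the classical pricing of a finite inventory. There the fluid value is off by $\Theta(\log T)$, and re-solving is optimal up to $\mathcal O(1)$. We show that both conclusions fail when deadlines are staggered, and we find the rates that replace them.

**Overview of the Analysis:** The excess of a policy's cost over the fluid value has two parts: a convex charge for departing from the fluid win rates, and a function of the realized wins. The first part behaves like a relative entropy. This allows us to replace the multi-dimensional DP with an exponential moment of a random walk that has independent steps.

### 1.1 Our Contributions

The *loss* of a policy is its expected cost minus the fluid value. The *gap* is the loss of an optimal policy. Put

$$k_0=\tau^{2/3}T^{1/3},\qquad k=\min\{m,k_0\},\qquad \Lambda(T,m,\tau)=k\left(1+\log\frac{k_0}{k}\right).\tag{1}$$

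Under the interiority assumptions of Section 2, we prove three results.

1. **The worst-case gap is $\Theta(\Lambda)$** (Theorems 1 and 2). The upper bound holds for arbitrary windows and unequal penalties. The policy that attains it solves a DP with $\mathcal O(T^2)$ states, regardless of the number of campaigns.

2. **The gap has an exact constant for nested windows** (Theorem 3). If the fluid rates approach a smooth profile, the gap is $(\kappa+o(1))T^{1/3}$ for an explicit $\kappa$. The constant depends neither on the penalties nor on where the nested windows are placed.

3. **Re-solving raises the order of the loss** (Theorem 4). We determine this order for every number of equally spaced solves.

The table contrasts one campaign with the dense deadlines of Example 2 in Section 4. The entries for one campaign are due to Gallego and van Ryzin (1994), Jasin (2014), and Wang and Wang (2022).

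| Policy | Loss with one campaign | Loss with dense deadlines |
|---|---|---|
| Optimal | $\Theta(\log T)$ | $(\kappa+o(1))\,T^{1/3}$ |
| Solve the fluid problem once | $\mathcal O(T^{1/2})$ | $\Theta(T^{1/2})$ |
| Re-solve in every period | $\Theta(\log T)$ | $\Theta(T^{2/3})$ |

Those three papers are the closest to ours in the questions they ask. They treat a single deadline. The closest in application, besides Feng et al. (2023), is Aseri et al. (2018), who give near-optimal procurement policies for a platform that must meet its targets with high probability. To our knowledge, the dependence of the gap on the calendar has not been determined before.

### 1.2 Other Related Work

Our fluid problem is the speed-scaling problem of Yao et al. (1995), with penalties added.

Cube-root losses are known in stationary pricing models with congestion or reusable capacity (Kim and Randhawa 2018, Balseiro et al. 2023). They come from balancing the cost of a buffer against the cost of controlling it. The same balance appears here without any holding cost, because the shadow price of an impression changes over the season.

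The Airy function governs Brownian motion kept above a curved barrier (Ferrari and Spohn 2005). Our Lemma 4 adapts the block argument of Mallein (2015) and uses his statement of the Brownian estimate. Lemma 2 is an approximate form of the logarithmic transformation in stochastic control (Fleming 1978, Todorov 2009).

It is known that re-solving a linear program can hurt. Cooper (2002) gives an example, and Bumpensanti and Wang (2020) analyze the effect of degeneracy. Chen (2026) finds that fewer solves can earn more in a model with an endogenous Markov state. In Theorem 4, the cost is smooth and strictly convex at the fluid rates, and re-solving still raises the exponent from $1/2$ to $2/3$.

## 2 The Clairvoyant Problem and Its Fluid Relaxation

We consider one season of the static model of Feng et al. (2023). There are $T$ periods. Campaign $j\in\{1,\dots,m\}$ has a window $J_j$, which is an interval of periods, a positive integer target $W_j$, and a penalty $e_j\in[e^{\min},e^{\max}]$ per unmet impression. These data form the *calendar*. We delete periods that belong to no window. Let $\tau$ be the largest number of pairwise disjoint windows, so that $\tau\le k$.

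At most one impression arrives per period, and it comes from location $l$ with probability $q_l$. The platform may abstain or bid $b\in[b^{\min},b^{\max}]$, where $b^{\min}>0$. It then wins with probability $p_l(b)\in(0,1)$, where $p_l$ is continuous and increasing, and pays $b$ if it wins. An acquired impression is assigned immediately to a campaign whose window is open. We also allow randomization and discarding, neither of which lowers the optimal cost. The objective is to minimize expected payments plus penalties.

The *first-end-first-serve* (FEFS) rule assigns each impression to the unfilled open campaign that ends first. For every sequence of wins, it leaves as few impressions unmet as any allocation chosen in hindsight (Glover 1967).

### 2.1 Win Curves

Let $f(y)$ be the least expected payment in one period among bidding rules that win with overall probability $y$. Its domain is $[0,y^{\max}]$, where $y^{\max}=\sum_lq_lp_l(b^{\max})<1$. The function $f$ is continuous and convex, with $f(0)=0$ and slope at least $b^{\min}$.

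**Assumption 1** *There is an interval $\mathcal Y=[y_-,y_+]\subset(0,y^{\max})$, with $y_-<y_+$, such that $f$ is $C^2$ and $f''>0$ on a neighborhood of $\mathcal Y$.*

For the smooth log-concave curves of Feng et al., this holds wherever the cheapest bids are interior. Indeed, the bid at marginal cost $\lambda$ solves $b+p_l(b)/p_l'(b)=\lambda$, and the left side has a continuous derivative that is at least 1. The win rate is therefore a $C^1$ function of $\lambda$ with positive derivative, and $f'$ is its inverse.

The next assumption says that impressions are worth buying at these rates. Theorem 1 does not need it.

**Assumption 2** $f'(y_+)<e^{\min}$.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $f$, $\mathcal Y$, $e^{\min}$, and $e^{\max}$, and in Section 5 also on the profile $\bar y$ and the constant $\rho$ used there.

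### 2.2 The Fluid Problem

For $x\in\mathbb R_+^T$, let $M(x)$ be the least total penalty when $x_t$ divisible impressions are available in period $t$. This is a transportation problem, and its dual gives

$$M(x)=\max_{0\le\mu_j\le e_j}\Big\{\sum_jW_j\mu_j-\sum_t\lambda^\mu_tx_t\Big\},\qquad \lambda^\mu_t=\max_{j:\,t\in J_j}\mu_j.\tag{2}$$

The fluid problem is

$$\underline C=\min_{y\in[0,y^{\max}]^T}\ \sum_tf(y_t)+M(y).$$

For a known calendar, this is the relaxation in Appendix L of Feng et al., with the locations aggregated and abstention allowed. By Jensen's inequality, $\underline C$ is at most the expected cost of any policy. Let $\mathrm{Loss}(\pi)$ be the expected cost of policy $\pi$ minus $\underline C$, and let $\mathrm{Gap}=\min_\pi\mathrm{Loss}(\pi)$.

We call a calendar *interior* if it has a fluid solution $y^*$ with $y^*_t\in\mathcal Y$ for all $t$. Put $\lambda_t=f'(y^*_t)$. After substituting (2), the fluid objective is convex in $y$ and concave in $\mu$. A saddle point shows that $\lambda=\lambda^\mu$ for some feasible $\mu$.

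Let $X_t$ indicate a win in period $t$, and let $y_t$ be its probability given the history. Define

$$B_t=f(y_t)-f(y_t^*)-\lambda_t(y_t-y_t^*)\ge0,\qquad S_t=\sum_{u\le t}(X_u-y_u^*),\qquad S_0=0.$$

Given the history, every policy pays at least $f(y_t)$ in expectation in period $t$. The policies we construct pay exactly this amount. Writing $\mathrm{Pen}$ for the realized penalty, we have

$$\mathrm{Loss}(\pi)\ \ge\ \mathbb E\Big[\sum_tB_t+\sum_t\lambda_t(X_t-y_t^*)+\mathrm{Pen}-M(y^*)\Big],\tag{3}$$

with equality for our policies.

**Remark 1:** Some interiority condition is necessary. Take one campaign with target $Ty^{\max}$ and a penalty above the largest slope of $f$. Every policy then misses $\Omega(\sqrt T)$ impressions in expectation, and the gap is of order $\sqrt T$. ■

### 2.3 Nested Calendars

A calendar is *nested* if $J_1\subseteq\dots\subseteq J_m$. For such a calendar, we relabel the periods so that $J_j=\{1,\dots,|J_j|\}$ for every $j$, and we form the sums $S_n$ in this order. The labels need not be chronological, but we keep them so when all windows start together.

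Let $D(n)$ be the total target of the campaigns with $|J_j|\le n$. Let $Y$ be the least concave majorant of $D$ on $\{0,\dots,T\}$, and let $V$ be its set of vertices, including $0$ and $T$. By Hall's theorem, the least possible number of unmet impressions is

$$U=\max_{0\le n\le T}\{D(n)-X_1-\dots-X_n\}.$$

**Lemma 1** *Suppose that Assumptions 1 and 2 hold and that the slopes of $Y$ lie in $\mathcal Y$. Then $y_n^*=Y(n)-Y(n-1)$ solves the fluid problem, and $M(y^*)=0$. The weights $\beta_n=\lambda_n-\lambda_{n+1}$, where $\lambda_{T+1}=0$, are nonnegative and vanish outside $V$. Moreover,*

$$\max_{v\in V}(-S_v)\le U\le\max_{0\le n\le T}(-S_n),\tag{4}$$

*and every policy satisfies*

$$\mathrm{Loss}\ge\mathbb E\Big[\sum_nB_n+(e^{\min}-\lambda_1)U+\sum_n\beta_n(S_n+U)\Big].\tag{5}$$

*A policy that pays $f(y_n)$ and allocates by FEFS also satisfies*

$$\mathrm{Loss}\le\mathbb E\Big[\sum_nB_n+\sum_n\beta_nS_n+e^{\max}U\Big].\tag{6}$$

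Every term in (5) is nonnegative. The proofs of all lemmas are in the appendices.

### 2.4 A Comparison with Independent Wins

Under $\mathbb P^*$, let the $X_t$ be independent Bernoulli variables with means $y^*_t$. For a function $\Phi$ of the wins, define

$$F_\theta(\Phi)=-\theta\log\mathbb E^*\exp(-\Phi/\theta).$$

Also let $\vartheta(u)=u(1-u)f''(u)$.

**Lemma 2** *Under Assumption 1, for every $\epsilon\in(0,1)$ there is $\eta>0$ with the following property. Let $A$ be a set of periods whose fluid rates lie in a closed interval $\mathcal Y'\subseteq\mathcal Y$, and put*

$$\theta^-=(1-\epsilon)\min_{\mathcal Y'}\vartheta,\qquad\theta^+=(1+\epsilon)\max_{\mathcal Y'}\vartheta.$$

*Let $\Phi$ be a function of $(X_t)_{t\in A}$ that changes by at most $\eta$ when one coordinate is flipped.*

*(a) Every policy satisfies $\mathbb E[\sum_{t\in A}B_t+\Phi]\ge F_{\theta^-}(\Phi)$.*

*(b) There is a bidding rule for the periods in $A$ that uses only earlier outcomes in $A$ and gives $(X_t)_{t\in A}$ the law proportional to $\exp(-\Phi/\theta^+)\,\mathbb P^*$. It satisfies $\mathbb E[\sum_{t\in A}B_t+\Phi]\le F_{\theta^+}(\Phi)$.*

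The quantity $F_\theta(\Phi)$ does not depend on the order in which the periods occur. For this reason, we never need to track the state of the DP.

## 3 Analysis of Arbitrary Calendars

### 3.1 Bidding and Allocation Policy

Let $\mathcal E$ be the set of periods $t\ge1$ such that a window ends in period $t$ or begins in period $t+1$. Thus $|\mathcal E|\le2m$. Our policy tries to keep cumulative wins close to the fluid plan in these periods.

**Policy** Corridor

**Input:** The fluid solution $y^*$ and an integer half-width $h\ge1$.

**Admission:** Round the fluid plan to

$$x^0_t=\Big\lfloor\sum_{u\le t}y^*_u\Big\rfloor-\Big\lfloor\sum_{u<t}y^*_u\Big\rfloor\in\{0,1\}.$$

Find an integral optimal allocation for $M(x^0)$. Let $W_j^0\le W_j$ be the number of impressions it gives to campaign $j$.

**Bidding:** Maintain a counter, starting at $z_0=0$. In period $t$, add $X_t-x_t^0$ to the counter. If $t\in\mathcal E$, then also move it to the nearest point of $[-h,h]$. Call the result $z_t$, and let $R$ be the total distance of these corrections over the season. Choose the win rates to minimize

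$$\mathbb E\Big[\sum_tB_t+2e^{\max}R\Big].\tag{7}$$

**Allocation:** Apply FEFS to the targets $W_j^0$, and discard impressions that cannot be assigned.

Problem (7) is a DP with state $(t,z)$, where $|z|\le T$. Each state requires one scalar bid optimization per location.

**Lemma 3** *Under Assumption 1, there is a constant $C_0$ such that, with $h=\lceil C_0k/\tau\rceil$, every interior calendar satisfies*

$$\mathbb P^*\big(|S_t|\le h-1\text{ for all }t\in\mathcal E\big)\ge\exp\big(-C\Lambda(T,m,\tau)\big).$$

### 3.2 Upper Bound on the Loss Under Corridor

**Theorem 1** *Under Assumption 1, with $h$ as in Lemma 3, every interior calendar satisfies*

$$\mathrm{Gap}\le\mathrm{Loss}(\text{Corridor})\le C\Lambda(T,m,\tau)\le C\tau^{2/3}T^{1/3}.$$

**Proof of Theorem 1:** Let $\mu\in[0,\bar\mu]^m$ and set $\lambda^\mu_{T+1}=0$. For $a\geq0$, the set $\{t:\lambda^\mu_t>a\}$ is a union of windows, so it consists of at most $\tau$ intervals. Integrating over $a$ gives

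$$\sum_t|\lambda^\mu_t-\lambda^\mu_{t+1}|\le2\tau\bar\mu,$$

and only periods $t\in\mathcal E$ contribute to this sum.

The partial sums of $x^0-y^*$ lie in $[-1,0]$. Also, $X_t-x_t^0=z_t-z_{t-1}+r_t$, where $\sum_t|r_t|=R$ and $|z_t|\le h$ on $\mathcal E$. Summation by parts therefore yields

$$\Big|\sum_t\lambda^\mu_t(x^0_t-y^*_t)\Big|\le2\tau\bar\mu,\qquad\Big|\sum_t\lambda^\mu_t(X_t-x^0_t)\Big|\le\bar\mu(2\tau h+R).\tag{8}$$

We use (8) three times.

- By (2), $M(x^0)\le M(y^*)+2\tau e^{\max}$.
- Apply (2) to the targets $W^0_j$ with unit penalties. Its value at $x^0$ is zero, so its value at $X$ is at most $2\tau h+R$. FEFS attains that value. Hence $\mathrm{Pen}\le M(x^0)+e^{\max}(2\tau h+R)$.
- Since $\lambda=\lambda^\mu$ for a feasible $\mu$, we have $\sum_t\lambda_t(X_t-y^*_t)\le e^{\max}(2\tau+2\tau h+R)$.

Substituting into (3), which holds with equality, gives

$$\mathrm{Loss}(\text{Corridor})\le4e^{\max}\tau(h+1)+\mathbb E\Big[\sum_tB_t+2e^{\max}R\Big].$$

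The first term is at most $Ck$, because $\tau\le k$. The second is the optimal value of (7).

Flipping one outcome changes $R$ by at most 1. Indeed, the two counters remain adjacent integers until one of them is corrected. At that moment they merge, and their corrections differ by 1.

We may therefore apply Lemma 2(b) to all periods, with $\epsilon=1/2$, $\mathcal Y'=\mathcal Y$, and $\Phi=\eta R$. It shows that the optimal value of (7) is at most

$$\max\{1,2e^{\max}/\eta\}\,F_{\theta^+}(\eta R)\le-C\log\mathbb P^*(R=0).$$

The event in Lemma 3 implies $R=0$, so the right side is at most $C\Lambda$. Finally, $\Lambda\le k_0$ by (1). ■

### 3.3 Lower Bound on the Loss Under Any Policy

**Theorem 2** *Under Assumptions 1 and 2, there is a constant $n_0$ such that the following holds for all integers $m\ge\tau\ge1$ and $T\ge n_0\tau$. Some interior calendar with equal penalties, at most $T$ periods, at most $m$ campaigns, and at most $\tau$ pairwise disjoint windows satisfies*

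$$\mathrm{Gap}\ge c\,\Lambda(T,m,\tau).$$

Since $\Lambda$ is nondecreasing in each argument, Theorems 1 and 2 match.

Here is the intuition for $\tau=1$. When deadlines are staggered, the shadow price $\lambda_t$ falls by a constant amount over the season. A platform that stays $h$ impressions ahead of its deadlines buys them too early, and loses order $h$. Confining the surplus to a range of width $h$ requires rate changes of order $1/h$, which cost order $T/h^2$ in total. The two costs balance at $h=T^{1/3}$. The proof is in Appendix B.

## 4 The Exact Constant for Nested Calendars

Let $\bar y$ be a $C^1$ function from $[0,1]$ to the interior of $\mathcal Y$, with $\bar y'<0$. A sequence of nested calendars, indexed by $T$, has *profile* $\bar y$ if the slopes $y_n^*$ of $Y$ satisfy

$$\max_n|y^*_n-\bar y(n/T)|=o(T^{-1/3}).\tag{9}$$

**Example 1 (evenly spaced lengths).** Let $m$ divide $T$, with $|J_j|=jT/m$ and $W_j=\lfloor(T/m)\bar y(j/m)\rfloor$. The slopes of $Y$ are the decreasing isotonic regression of the numbers $mW_j/T$. This operation is nonexpansive in the maximum norm, so the error in (9) is $\mathcal O(1/m+m/T)$. Thus (9) holds when $T^{1/3}\ll m\ll T^{2/3}$.

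**Example 2 (dense deadlines).** Let $\bar D(n)=c_TT\int_0^{n/T}\bar y(s)\,ds$, where $c_T=1+\mathcal O(1/T)$ makes $\bar D(T)$ an integer. Let all windows start in period 1, with $D(n)=\lfloor\bar D(n)\rfloor$. This describes a front-loaded delivery schedule. We have $\bar D-1\le D\le Y\le\bar D$, and $Y=\bar D$ at $0$ and $T$. Comparing chords of length $\lceil\sqrt T\rceil$, shortened at the two ends, shows that the error in (9) is $\mathcal O(T^{-1/2})$.

Let $a_1=-2.3381\ldots$ be the largest zero of the Airy function, and put $\alpha=2^{-1/3}|a_1|$.

**Theorem 3** *Under Assumptions 1 and 2, nested calendars with profile $\bar y$ satisfy*

$$\lim_{T\to\infty}\frac{\mathrm{Gap}}{T^{1/3}}=\kappa:=\alpha\int_0^1f''(\bar y(s))\,\Big[\bar y(s)\big(1-\bar y(s)\big)\,|\bar y'(s)|\Big]^{2/3}ds.$$

*The limit is the same if policies must allocate by FEFS, even when the penalties are unequal.*

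For instance, take one location with $q=1$ and $p(b)=b$ on $[0.05,0.95]$, so that $f(y)=y^2$ on that interval. The profile $\bar y(s)=3/4-s/2$ gives $\kappa\approx0.87$ whenever $e^{\min}>3/2$.

To prove the theorem, write $\sigma=\sqrt{\bar y(1-\bar y)}$ and $g=f''(\bar y)|\bar y'|$. Then

$$\kappa=\alpha\int_0^1\vartheta(\bar y)^{1/3}(g\sigma)^{2/3}\,ds.$$

For vertices $v<v'$, define

$$\Phi_{v,v'}=\sum_{v<n<v'}\beta_n\Big(S_n-\min_{w\in V\cap[v,v']}S_w\Big),\qquad Q_{v,v'}=\max_{v\le n\le v'}(S_v-S_n)+|S_{v'}-S_v|.$$

Both depend only on the outcomes with labels in $(v,v']$.

**Lemma 4** *In the setting of Theorem 3, let $v,v'\in V$ satisfy $v/T\to a$ and $v'/T\to b>a$. For all fixed $\theta>0$ and $\zeta\ge0$,*

$$T^{-1/3}F_\theta(\Phi_{v,v'}+\zeta Q_{v,v'})\longrightarrow\alpha\,\theta^{1/3}\int_a^b(g\sigma)^{2/3}\,ds.$$

**Proof of Theorem 3:** Fix $\epsilon\in(0,1)$ and take $\eta$ from Lemma 2. Divide $[0,1]$ into $\nu$ equal intervals. Choose $\nu$ so large that each of these intervals has two properties:

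- The function $f'(\bar y)$ varies by less than $\eta/2$ on it.
- Its image under $\bar y$ lies in the interior of a closed interval $\mathcal Y_i\subseteq\mathcal Y$ on which $\max\vartheta\le(1+\epsilon)\min\vartheta$.

Let $\theta_i^\pm$ be the numbers that Lemma 2 associates with $\mathcal Y_i$. By (9), there are vertices $0=v_0<\dots<v_\nu=T$ with $v_i/T\to i/\nu$. Put

$$A_i=(v_{i-1},v_i],\qquad\Phi_i=\Phi_{v_{i-1},v_i},\qquad Q_i=Q_{v_{i-1},v_i},\qquad\zeta=\eta/4.$$

A flip changes each difference $S_n-S_w$ by at most 1. For large $T$, it therefore changes $\Phi_i$ by at most $\eta/2$ and $Q_i$ by at most 2. Lemma 2 thus applies on $A_i$ to both $\Phi_i$ and $\Phi_i+\zeta Q_i$.

*Lower bound.* By (4), $\sum_n\beta_n(S_n+U)\ge\sum_i\Phi_i$. Inequality (5) and Lemma 2(a) then give $\mathrm{Gap}\ge\sum_iF_{\theta_i^-}(\Phi_i)$. By Lemma 4,

$$\liminf_{T\to\infty} T^{-1/3}\,\mathrm{Gap}\ge\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^{1/3}\kappa.$$

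*Upper bound.* In the periods of $A_i$, use the rule of Lemma 2(b) for $\Phi_i+\zeta Q_i$. Allocate by FEFS. Jensen's inequality and the form of the law in Lemma 2(b) give

$$\zeta\,\mathbb EQ_i\le\theta_i^+\log\mathbb E\exp(\zeta Q_i/\theta_i^+)=F_{\theta_i^+}(\Phi_i+\zeta Q_i)-F_{\theta_i^+}(\Phi_i).$$

The right side is $o(T^{1/3})$, because the limit in Lemma 4 does not depend on $\zeta$.

Let $Q=\sum_iQ_i$. Then $|S_{v_i}|\le Q$ for all $i$, and $-S_n\le Q$ for all $n$. Consequently, $U\le Q$ and $\sum_n\beta_nS_n\le\sum_i\Phi_i+\lambda_1Q$. By (6), Lemma 2(b), and Lemma 4,

$$\mathrm{Loss}\le\sum_iF_{\theta_i^+}(\Phi_i+\zeta Q_i)+o(T^{1/3})\le\big((1+\epsilon)^{2/3}\kappa+o(1)\big)T^{1/3}.$$

Letting $\epsilon\to0$ completes the proof. ■

## 5 Re-Solving the Fluid Problem

Suppose now that all windows start in period 1 and that all penalties equal $e$.

**Policy** Resolve($K$)

After $t_i=\lfloor iT/K\rfloor$ periods, for $i=0,\dots,K-1$, solve the fluid problem for the remaining periods and the remaining targets. Use the resulting win rates through period $t_{i+1}$, and allocate by FEFS. If the fluid problem has several solutions, use the concave-majorant solution (11) of Appendix D.

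**Theorem 4** *Suppose that Assumptions 1 and 2 hold. Consider calendars with a common start, equal penalties, profile $\bar y$, and $Y-D\le\rho$ for a constant $\rho$. For all sufficiently large $T$ and all $1\le K\le T$,*

$$c\min\{\sqrt{KT},\,T^{2/3}\}\le\mathrm{Loss}(\text{Resolve}(K))\le C\min\{\sqrt{KT},\,T^{2/3}\}.$$

Example 2 satisfies the hypotheses with $\rho=1$. The gap there is $\mathcal O(T^{1/3})$, so the same bounds hold for the excess cost of Resolve($K$) over the *optimal policy*.

Intuitively, the fluid problem assigns no protective value to a surplus. Each solve therefore plans to spend the surplus, which exposes the platform to the next deadlines. With few solves, each of the $K$ intervals produces about $\sqrt{T/K}$ misses. With frequent solves, a surplus $z$ is spent at a rate of about $\sqrt{z/T}$. This holds the surplus at order $T^{1/3}$, but nothing keeps it away from zero, and misses occur at rate $T^{-1/3}$. The proof is in Appendix D.

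**Remark 2 (Consequences for Learning):** Suppose that the calendar of Example 2 repeats for $I$ seasons. Measuring regret against the fluid value then overstates it by $(\kappa+o(1))IT^{1/3}$. A platform that re-solves in every period has true regret $\Theta(IT^{2/3})$ even when it knows the win curves exactly. These statements concern calendars with many deadlines. They do not describe the test bed of Feng et al., which has few campaigns and random campaign arrivals. ■

## 6 Concluding Remarks

For interior calendars, the worst-case accuracy of the fluid benchmark is determined by the numbers of periods, campaigns, and pairwise disjoint windows. A policy that bids from a single counter attains that accuracy. Re-solving can miss it by a factor of order $T^{1/3}$, because it spends the surplus that protects later deadlines.

Our exact constant covers only nested windows, and our model takes the calendar as known at the start of the season. Two natural next steps are to find the constant for general overlapping windows and to extend the bounds to campaigns that arrive at random.

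## Appendix A Proofs of Lemmas 1 Through 3

**Proof of Lemma 1:** Define $y^*$ as the slopes of $Y$. They are nonincreasing and change only at vertices, which proves the claims about $\beta$. We have $D\le Y$, with equality on $V$. This gives $M(y^*)=0$ and (4).

Summation by parts gives

$$\sum_n\lambda_n(X_n-y^*_n)=\sum_n\beta_nS_n,\qquad\sum_n\beta_n=\lambda_1.$$

Every allocation has $\mathrm{Pen}\ge e^{\min}U$. Hence the expected cost of a policy exceeds $\sum_nf(y_n^*)$ by at least the right side of (5), which is nonnegative.

The same calculation applies with $X$ replaced by any deterministic vector of rates. Thus $y^*$ solves the fluid problem, and (5) follows. Under FEFS, $\mathrm{Pen}\le e^{\max}U$, which gives (6). ■

**Proof of Lemma 2:** Let $\theta\in\{\theta^-,\theta^+\}$. List the periods of $A$ chronologically, and define

$$G_i=-\theta\log\mathbb E^*\big[\exp(-\Phi/\theta)\,\big|\,\text{the first }i\text{ outcomes in }A\big].$$

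Then $G_0=F_\theta(\Phi)$ and $G_{|A|}=\Phi$.

Let $t$ be the $i$th period of $A$, and put $u=y^*_t$. Given the earlier outcomes, let $\delta$ be the value of $G_i$ when $X_t=1$ minus its value when $X_t=0$. Since $\mathbb P^*$ is a product measure, $|\delta|\le\eta$. Under any policy,

$$\mathbb E[B_t+G_i-G_{i-1}\mid\text{history}]=B_t+(y_t-u)\delta+\theta\log\mathbb E^*\exp\big(-\delta(X_t-u)/\theta\big).\tag{10}$$

Below, $o(1)$ refers to $\eta\to0$. It is uniform, because $u$ and $\theta$ range over compact sets that depend only on $f$, $\mathcal Y$, and $\epsilon$. Put $\chi=u(1-u)\delta^2/(2\theta)$. The last term of (10) equals $\chi(1+o(1))$.

(a) By convexity and Assumption 1, the minimum of $B_t+(y_t-u)\delta$ over all $y_t$ is attained where $f'(y_t)=f'(u)-\delta$. It equals

$$-\frac{\delta^2}{2f''(u)}(1+o(1))=-\chi\,\frac{\theta}{\vartheta(u)}(1+o(1)).$$

For $\theta=\theta^-$, we have $\theta/\vartheta(u)\le1-\epsilon$. So (10) is nonnegative when $\eta$ is small. Summing over $i$ proves (a).

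(b) Take $\theta=\theta^+$ and choose

$$y_t=\frac{u\exp(-\delta/\theta)}{u\exp(-\delta/\theta)+1-u}.$$

These are the conditional win probabilities of the stated law. They satisfy $y_t-u=-u(1-u)(\delta/\theta)(1+o(1))$, so they are feasible for small $\eta$. The three terms on the right of (10) add up to

$$\chi\big(\vartheta(u)/\theta-2+1+o(1)\big).$$

This is nonpositive for small $\eta$, because $\vartheta(u)/\theta\le1/(1+\epsilon)$. Summing over $i$ proves (b). ■

**Proof of Lemma 3:** Let $\Sigma_n$ be the increment of $S$ over $n$ consecutive periods. Under $\mathbb P^*$, its variance lies between $cn$ and $n/4$. We claim that there are constants $r_0\ge1$ and $c_0>0$ such that

$$\mathbb P^*(|z+\Sigma_n|\le r)\ge c_0\min\{1,r/\sqrt n\}\qquad\text{whenever }r\ge r_0\text{ and }|z|\le r.$$

Suppose that $z\ge0$; the other case is symmetric. It suffices that $-r\le\Sigma_n\le0$. By the Berry–Esseen theorem, this event has probability at least $c\min\{1,r/\sqrt n\}-C/\sqrt n$. The claim follows when both $n$ and $r$ are at least a large constant $r_0$. When $n<r_0$, use the event that there is no win.

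Now take $r=r_0k/\tau$, $C_1=c_0^{-1/2}$, and $C_0=(C_1+1)r_0+1$. Then $h-1\ge(C_1+1)r$.

- *Case $k=m$.* Require $|S_t|\le r$ at each point of $\mathcal E$. The distances $n_i$ between consecutive points of $\{0\}\cup\mathcal E$ sum to at most $T$, and there are at most $2m$ of them. By the claim and concavity, minus the logarithm of the probability is at most
$$C\sum_i\log(2+n_i/r^2)\le Cm\log(2+\tau^2T/m^3)\le C\Lambda.$$

- *Case $k=k_0$.* Cut the season into blocks of $\lfloor r^2\rfloor$ periods, the last of which may be shorter. Require that $|S|\le r$ at each block end, and that $S$ stays within $C_1r$ of its value at the start of the block. By Kolmogorov's inequality, the second requirement fails in a given block with probability at most $c_0/4$. Each block therefore succeeds with conditional probability at least $c_0/2$. The number of blocks is at most $C(1+T/r^2)\le Ck_0=C\Lambda$. ■

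## Appendix B Proof of Theorem 2

Let $n=\lfloor k/\tau\rfloor\ge1$ and $d=\lfloor T/(\tau n)\rfloor$. Since $n^3\le T/\tau$, we have $d\ge n^2$ and $d\ge\lfloor n_0^{2/3}\rfloor$.

Build a calendar on $nd$ periods with windows $J_j=\{1,\dots,jd\}$, penalties $e^{\min}$, and targets

$$W_j=\Big\lfloor d\Big(y_+-\frac{j(y_+-y_-)}{2n}\Big)\Big\rfloor,\qquad j=1,\dots,n.$$

Note that $d/n\ge\sqrt d$. For large $n_0$, the rates $W_j/d$ therefore lie in $\mathcal Y$ and decrease by at least $c/n$ at each step.

Lemma 1 applies, with $V=\{0,d,\dots,nd\}$ and $\beta_{jd}\ge c/n$ for $j=1,\dots,n$. Also, $e^{\min}-\lambda_1\ge c$. Each $S_{jd}+U$ is nonnegative by (4), so

$$(e^{\min}-\lambda_1)U+\sum_{j=1}^n\beta_{jd}(S_{jd}+U)\ \ge\ \frac cn\sum_{j=0}^n(S_{jd}+U)\ \ge\ \sum_{j=1}^n\Phi_j,$$

where $\Phi_j=(\eta/n)|S_{jd}-S_{(j-1)d}|$ and $\eta$ is a small constant. Apply Lemma 2(a) to each run of $d$ periods, with $\epsilon=1/2$ and $\mathcal Y'=\mathcal Y$. By (5), the gap of this calendar is at least $\sum_jF_{\theta^-}(\Phi_j)$.

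By the Berry–Esseen theorem, $S_{jd}-S_{(j-1)d}$ falls in any given unit interval with $\mathbb P^*$-probability at most $C/\sqrt d$. This has two consequences.

- Summing over unit intervals gives $\mathbb E^*\exp(-\Phi_j/\theta^-)\le Cn/\sqrt d$.
- With probability at least $1/2$, the increment has absolute value at least $c\sqrt d\ge cn$. So the same expectation is at most $1-c$.

Hence $F_{\theta^-}(\Phi_j)\ge c(1+\log(d/n^2))$.

Finally, place $\tau$ copies of this calendar one after another. Both the optimal cost and the fluid cost add across the copies. The resulting calendar has at most $T$ periods and $\tau n\le m$ campaigns. Since $\tau n\ge k/2$ and $d/n^2\ge\max\{1,(k_0/k)^3/2\}$, its gap is at least $c\Lambda$. ■

## Appendix C Proof of Lemma 4

We use the following published estimate, in which $\mathsf B$ is a standard Brownian motion started at $x$ under $\mathbb E_x$.

**Lemma C.1 (Mallein 2015, Lemma 2.3)** *For all $\gamma>0$ and $0<x_1<x_2$, both*

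$$\frac1L\log\sup_x\mathbb E_x\Big[\exp\Big(-\gamma\int_0^L\mathsf B_r\,dr\Big);\ \min_{[0,L]}\mathsf B\ge0\Big]$$

*and*

$$\frac1L\log\inf_{x\in[x_1,x_2]}\mathbb E_x\Big[\exp\Big(-\gamma\int_0^L\mathsf B_r\,dr\Big);\ \min_{[0,L]}\mathsf B\ge0,\ \mathsf B_L\in[x_1,x_2]\Big]$$

*converge to $-\alpha\gamma^{2/3}$ as $L\to\infty$.*

Write $\Phi=\Phi_{v,v'}$ and $Q=Q_{v,v'}$. Fix a positive integer $L$, and cut $(v,v']$ into consecutive blocks of $(L+o(1))T^{2/3}$ labels each. Consider any sequence of blocks whose positions, divided by $T$, converge to a point $s$. Rescale each block to $[0,L]$. Then:

- By the invariance principle for bounded independent variables, the increments of $T^{-1/3}S$ converge in law to $\sigma(s)\mathsf B$, with $\mathsf B_0=0$.
- By (9), $\lambda_n=f'(\bar y(n/T))+o(T^{-1/3})$ uniformly in $n\le T$. The weights $T^{1/3}\beta_n$, for $n\ne v'$ in the block, therefore converge weakly to the measure $g(s)\,dr$. Since $g>0$, the vertices become dense in $[0,L]$.

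These statements hold along every such sequence. By compactness, the limits below are thus uniform over the blocks.

*Lower bound on $F_\theta$.* Drop $\zeta Q$. In each term of $\Phi$, take the minimum only over the vertices in the block that contains $n$. This can only decrease $\Phi$, and it produces a sum of independent nonnegative block terms. For the block at $s$, the expectation of $\exp(-\text{term}/\theta)$ converges to $\psi_L(g(s)\sigma(s)/\theta)$, where

$$\psi_L(\gamma)=\mathbb E_0\exp\Big(-\gamma\int_0^L\big(\mathsf B_r-\min_{[0,L]}\mathsf B\big)dr\Big).$$

Each block has width $(L+o(1))T^{-1/3}$ in the variable $s$. Hence

$$\liminf_{T\to\infty}T^{-1/3}F_\theta(\Phi+\zeta Q)\ge\theta\int_a^b-\frac1L\log\psi_L(g\sigma/\theta)\,ds.$$

On the event $(j-1)/L\le-\min\mathsf B<j/L$, the path $\mathsf B+j/L$ is positive, and

$$\int_0^L(\mathsf B_r-\min\mathsf B)\,dr\ge\int_0^L(\mathsf B_r+j/L)\,dr-1.$$

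Sum over $j=1,\dots,L^3$. This bounds $\psi_L(\gamma)$ by $L^3\exp(\gamma)$ times the supremum in Lemma C.1, plus

$$\mathbb P_0\Big(\min_{[0,L]}\mathsf B\le-L^2\Big)\le2\exp(-L^3/2).$$

Thus $\liminf_L\big(-L^{-1}\log\psi_L(\gamma)\big)\ge\alpha\gamma^{2/3}$. Fatou's lemma gives the required lower bound.

*Upper bound on $F_\theta$.* Fix $\delta>0$, and let $Z_n=2\delta+T^{-1/3}(S_n-S_v)$. Restrict the expectation to the event that $Z>0$ on $[v,v']$ and $Z\in(\delta,3\delta)$ at every block end. On this event,

$$Q\le3\delta T^{1/3},\qquad\Phi\le\sum_{v<n<v'}T^{1/3}\beta_nZ_n.$$

Apply the Markov property at the block ends. By the two convergence statements and the portmanteau theorem, the block at $s$ contributes a factor of at least $\omega_L(s)-o(1)$, where

$$\omega_L(s)=\inf_{x\in[\delta,3\delta]}\mathbb E_0\Big[\exp\Big(-\frac g\theta\int_0^L(x+\sigma\mathsf B_r)\,dr\Big);\ \min_{[0,L]}(x+\sigma\mathsf B)>0,\ x+\sigma\mathsf B_L\in(\delta,3\delta)\Big].$$

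Here $g$ and $\sigma$ are evaluated at $s$. The function $\omega_L$ is positive and continuous, so

$$\limsup_{T\to\infty}T^{-1/3}F_\theta(\Phi+\zeta Q)\le3\zeta\delta+\theta\int_a^b-\frac1L\log\omega_L(s)\,ds.$$

By Lemma C.1, the integrand converges to $\alpha(g\sigma/\theta)^{2/3}$ as $L\to\infty$. It is uniformly bounded, because the Markov property gives $\omega_L\ge\omega_1^L$. Let $L\to\infty$ and then $\delta\to0$. ■

## Appendix D Proof of Theorem 4

Assume without loss of generality that $\rho\ge1$. Put

$$\Delta=T/K,\qquad h=\max\{T^{1/3},\sqrt\Delta\}.$$

Then $T/h=\min\{T^{2/3},\sqrt{KT}\}\ge\sqrt T$, and $\Delta/2\le t_{i+1}-t_i\le2\Delta$. We show that the loss has order $T/h$.

Define $N_0=0$ and $N_t=\max\{N_{t-1}+X_t,D(t)\}$. Under FEFS, $\ell_t=N_t-N_{t-1}-X_t$ impressions expire unmet in period $t$, and $U=\sum_t\ell_t$. The *surplus* $z_t=N_t-Y(t)$ satisfies $z_t\ge-\rho$ and

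$$z_t=z_{t-1}+X_t-y_t^*+\ell_t=\max\{z_{t-1}+X_t-y_t^*,\ D(t)-Y(t)\}.$$

**Step 1: The re-solved plan.** After $t$ periods, the remaining target due by period $u$ is $(D(u)-N_t)^+$. Let $H$ be the least concave majorant of $\max\{D,N_t\}$ on $\{t,\dots,T\}$. Let $\hat y>y_+$ minimize $f(y)-ey$. A solution of the remaining fluid problem is

$$y_u=\min\{H(u)-H(u-1),\ \hat y\}.\tag{11}$$

To verify this, choose subgradients $\lambda'_u\in[0,e]$ of $f$ at $y_u$ that depend only on the slope of $H$ and equal $e$ when that slope is at least $\hat y$. They are nonincreasing and drop only at vertices of $H$. As in Lemma 1, any rates $x$ incur a penalty of at least

$$\sum_u\lambda'_u\big(H(u)-H(u-1)-x_u\big).$$

The rates (11) attain this bound, and they minimize each $f(x_u)-\lambda'_ux_u$.

The plan takes one of two forms.

- *Suppose that $z_t<0$.* Then $H\le Y$, with equality from the first vertex of $Y$ after $t$ onward. Up to that vertex, $H-Y$ is concave and ends at its maximum, so it is nondecreasing. Hence $y_u\ge y^*_u$ for all $u>t$, and $\sum_{u>t}(y_u-y_u^*)\le\rho$.
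- *Suppose that $z_t\ge0$.* Then $H\ge Y$, since this holds at $t$ and at all later vertices of $Y$. So $H$ follows the tangent from $(t,N_t)$ to $Y$ and then follows $Y$, or is constant if $N_t\ge Y(T)$. Let $\xi\ge0$ be its initial slope. We have
$$y_u=\min\{y^*_u,\xi\},\qquad\sum_{u>t}(y^*_u-\xi)^+\le z_t,\quad\text{with equality if }\xi>0.\tag{12}$$

Write $Z_i=z_{t_i}$, and define

$$P_i=\sum_{t_i<u\le t_{i+1}}(y_u-y^*_u)^+,\qquad b_i=\sum_{t_i<u\le t_{i+1}}(y^*_u-y_u)^+.$$

The two cases show that $P_i\le\rho\,\mathbb 1\{Z_i<0\}$ and $b_i\le Z_i^+$.

**Step 2: The loss has the order of $\mathbb EU$.** Let $n_1=\lceil\rho/y_-\rceil$, and suppose that $Z_i<0$. If there is no win in the next $\min\{n_1,T-t_i\}$ periods, then a miss occurs in them. This follows from $D\ge Y-\rho$ and $D(T)=Y(T)$.

Such a run has conditional probability at least $(1-y^{\max})^{n_1}$, and each miss is counted for at most $n_1$ indices $i$. Therefore

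$$\mathbb E\sum_iP_i\le C\,\mathbb EU.\tag{13}$$

The function $f$ is increasing, with slope at most $e$ on $[0,\hat y]$. Hence $\mathrm{Loss}\le e\,\mathbb E[\sum_iP_i+U]\le C\,\mathbb EU$. Conversely, (5) gives $\mathrm{Loss}\ge c\,\mathbb EU$.

**Step 3: A second-moment bound.** Condition on the history at $t_i$. For $t_i\le u\le t_{i+1}$, set

$$w_u=z_u-\sum_{u<r\le t_{i+1}}(y_r^*-y_r).$$

Then $w_{t_{i+1}}=Z_{i+1}$, and $w_u$ is the maximum of $w_{u-1}+X_u-y_u$ and a deterministic barrier.

If $Z_i\ge0$, the barrier is nonpositive, so $|w_u|\le|w_{u-1}+X_u-y_u|$. Since $w_{t_i}=Z_i-b_i$, the conditional expectation of $Z_{i+1}^2$ is at most

$$(Z_i-b_i)^2+\Delta\le Z_i^2-Z_ib_i+\Delta.$$

If $Z_i<0$, the barrier is at most $\rho$ and $|w_{t_i}|\le\rho$. The same argument, applied to $w-\rho$, bounds that conditional expectation by $C\Delta$. Summing over $i$ gives

$$\mathbb EZ_K^2+\sum_i\mathbb E[Z_i^+b_i]\le CT.\tag{14}$$

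**Step 4: The rate at which the surplus is spent.** We claim that

$$b_i\ge c\Delta/h\ \text{ whenever }Z_i\ge h,\qquad\qquad\sum_ib_i\mathbb 1\{Z_i<h\}\le CT/h.\tag{15}$$

Consider a solve at $t=t_i$ with $Z_i\ge0$, and put $x=\bar y(t/T)-\xi$. Let $c_1$ and $c_2$ be the minimum and maximum of $|\bar y'|$. By (9), there is $\epsilon_T=o(T^{-1/3})$ such that

$$x-c_2\frac{u-t}T-\epsilon_T\ \le\ y_u^*-\xi\ \le\ x-c_1\frac{u-t}T+\epsilon_T\qquad(t<u\le T).\tag{16}$$

Suppose first that $Z_i\ge h$. If $\xi=0$, then $b_i\ge y_-\Delta/2$. If $\xi>0$, then (12) and (16) give

$$h\le\frac{T\big((x+\epsilon_T)^+\big)^2}{2c_1}.$$

Since $\epsilon_T=o(\sqrt{h/T})$, inequality (16) now yields $y_u^*-\xi\ge c\sqrt{h/T}$ for $u-t\le c\sqrt{hT}$. Therefore

$$b_i\ge c\min\{\Delta\sqrt{h/T},\ h\}\ge c\Delta/h,$$

where we used $h^3\ge T$ and $h^2\ge\Delta$. This proves the first part of (15).

Suppose next that $0\le Z_i<h$. If $h=\sqrt\Delta$, then $b_i\le h$, and these terms sum to at most $Kh=T/h$.

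If instead $h=T^{1/3}$, we bound $x$. When $x>1/h$, inequality (16) gives $y_u^*-\xi\ge x/2$ for $u-t\le xT/(4c_2)$. By (12), $h\ge cx\min\{xT,T-t\}$. Thus $x\le C\big(1/h+h/(T-t)\big)$ in all cases. We also have $b_i\le2\Delta(x+\epsilon_T)^+$ and $T-t_i\ge(K-i)\Delta$. The terms therefore sum to at most $C(T/h+h\log T)\le CT/h$. This completes the proof of (15).

**Step 5: Upper bound.** Summing the recursion for $z_t$ gives

$$\mathbb EU=\mathbb EZ_K+\mathbb E\sum_i(b_i-P_i).$$

By (14) and (15),

$$\mathbb EU\le C\sqrt T+\frac1h\sum_i\mathbb E[Z_i^+b_i]+\frac{CT}h\le\frac{CT}h.$$

**Step 6: Lower bound.** By (14) and the first part of (15), $\sum_{i<K}\mathbb EZ_i^+\le CKh$. For $t_i\le u\le t_{i+1}$, the recursion for $z$ gives

$$z_u\le Z_i^++\rho+\max_{t_i\le r\le u}\sum_{r<n\le u}(X_n-y_n).$$

By Doob's inequality, the last term has expectation at most $C\sqrt\Delta\le Ch$. Hence $\sum_{u<T}\mathbb Ez_u\le CTh$. With $\phi(z)=\exp(-z/h)$, Jensen's inequality gives

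$$\sum_{t=1}^T\mathbb E\phi(z_{t-1})\ge cT.\tag{17}$$

We now use three facts:

- $\exp(-x)\ge1-x+x^2/3$ for $|x|\le1$;
- $|X_t-y^*_t|\ge\min\{y_-,1-y_+\}$;
- $\phi\le C$ and $|\phi'|\le C/h$ on $[-\rho-1,\infty)$.

Together they imply

$$\mathbb E\big[\phi(z_t)-\phi(z_{t-1})\big]\ge\frac c{h^2}\,\mathbb E\phi(z_{t-1})-\frac Ch\,\mathbb E\big[(y_t-y_t^*)^++\ell_t\big].$$

Sum over $t$. The left side sums to at most zero, because $z_0=0$ and $z_T\ge0$. By (13) and (17),

$$0\ge\frac{cT}{h^2}-\frac Ch\,\mathbb EU.$$

Thus $\mathbb EU\ge cT/h$. Together with Steps 2 and 5, this proves the theorem. ■
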